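# Model-Based Policy Gradient without Exploration Assumptions for Online Pricing and Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online pricing, and more generally episodic stochastic control, with unknown nonlinear rewards and dynamics. Suppose that the true control problem is smooth and gradient dominated. Given any class of $N$ smooth models that contains the truth, we show that a model-based policy gradient algorithm has regret $O(\sqrt{nT\ln N})$ over $T$ trials, where $n$ is the number of scalar decisions per trial. No exploration policy, identifiability, coverage or eluder-dimension assumption is needed, and the algorithm computes only approximate stationary points of its model. The dependence on $n$, $T$ and $N$ is minimax optimal. We also give instances on which model-free algorithms, and algorithms that act greedily for one model at a time, have linear regret for a number of trials exponential in $n$.

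## 1. Problem formulation

A policy gradient method that runs on a learned model improves its policy using simulated gradients. Its data, however, come from its own past policies. The model may therefore predict every observation well and still be wrong about the policies that would do better.

Szpruch, Treetanthiploet and Zhang [24] asked whether model-based and model-free learning can be combined so as to keep the advantages of each. For online pricing with a $d$-dimensional parameter and a gradient-dominated reward, their $\epsilon$-policy gradient algorithm has regret $O(d\sqrt T\ln(dT))$. They avoid the difficulty above by assuming a convex estimation loss and a known exploration policy that identifies the whole parameter. They leave open how to explore in a general nonlinear model. This suggests the following question.

*If gradient ascent can solve a problem when the model is known, can the problem be learned at the optimal rate with an arbitrary class of smooth models?*

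We show that it can, even when each trial is a multi-stage control problem with unknown nonlinear dynamics.

### Motivating example

A retailer prices $k$ products over repeated seasons of $H$ periods. Demand depends nonlinearly on prices, on features of the season and on market conditions that evolve randomly. Sales reduce inventory, so current prices affect later rewards. The retailer has a large family of candidate models, such as smooth neural networks. Their parameters cannot be identified, and most of them define control problems with many local optima. Economic considerations give a well-behaved optimization problem only for the true demand.

### Problem formulation

Each trial begins with a feature $x$ in a measurable space $\mathcal X$. Features are arbitrary and may depend on earlier trials. At stage $h=1,\dots,H$ the agent chooses $a_h\in\mathbb R^k$ and observes the state

$$z_h=b^\star_h(x,z_{<h},a_{\le h})+w_h\in\mathbb R^{d_z},\tag{1.1}$$

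where $w=(w_1,\dots,w_H)$ is fresh noise with law $\mu$. She then observes a response $y\sim\nu(\cdot\,|x,z,a)$ and receives a reward $r(x,z,a,y)$. We write $\bar r^\star(x,z,a)=\int r(x,z,a,y)\,\nu(\mathrm dy|x,z,a)$ and $n=kH$. Changes of the objective between trials can be encoded in $x$. The pricing problem of [24], with prices in $\mathbb R^k$, is the case $H=1$, $d_z=0$.

A *model* is a measurable pair $m=(b,\bar r)$ of this form, and $m^\star=(b^\star,\bar r^\star)$ is unknown. We usually suppress $x$. Fix a compact convex set $\mathcal A\subset\mathbb R^k$. A *plan* is a Borel map $u(w)=(u_h(w_{<h}))_{h\le H}$ with values in $\mathcal A^H$. The plans form a convex subset $\mathcal U$ of $L^2(\mu;\mathbb R^n)$. Let $Z_m(w,a)$ be the solution of the recursion $z=b(z,a)+w$, and set

$$F_m(w,a)=\bar r(Z_m(w,a),a),\qquad J_m(u)=\int F_m(w,u(w))\,\mu(\mathrm dw).$$

Every feedback policy generates a plan. Conversely, an agent who knows $b^\star$ can recover past noise and execute any plan. Hence $J^\star(x)=\sup_{u\in\mathcal U}J_{m^\star}(u)$ is the optimal value over all history-dependent $\mathcal A$-valued policies. The regret over $T$ trials is

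$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(J^\star(x_t)-\bar r^\star(x_t,z^t,a^t)\big).$$

The agent may use actions in $\mathcal A^+=\{a\in\mathbb R^n:\operatorname{dist}(a,\mathcal A^H)\le1\}$. Our algorithm leaves $\mathcal A^H$ by at most $O(T^{-1/4})$.

### Our work

Our algorithm averages the candidate models, runs gradient ascent on the averaged model, and executes the resulting plan with a random perturbation of size $\epsilon$. The central estimate, Theorem 2.2, implies that in each trial

$$\text{regret}\ \lesssim\ \epsilon^2+\frac{n}{\epsilon^2}\times\big(\text{mean squared prediction error on the agent's own trajectory}\big).$$

The right side does not involve the model's error along an optimal trajectory. Accuracy on the agent's own data therefore certifies near-optimality among all policies. We prove three further results.

1. The regret is $O(\sqrt{nT\ln N})$ for $N$ models (Theorem 2.3). For a single price and a smooth $d$-parameter family it is $O(\sqrt{dT\ln T})$, without the loss and exploration assumptions of [24].
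2. The dependence on $n$, $T$ and $N$ cannot be improved (Theorem 2.5).
3. Under the same assumptions, model-free learning and greedy model-based learning can both need exponentially many trials (Theorem 2.6).

### Our approaches and most related works

#### Contextual bandits algorithms

Reducing decision making to online estimation follows Foster and Rakhlin [10] and Foster et al. [9], whose results for concave rewards carry a higher power of the action dimension. Spherical perturbations come from Flaxman et al. [7]. Zeroth-order optimization of a single gradient-dominated function is analyzed in [1]. For contextual multinomial logit pricing, Zhang et al. [26] obtain a leading term $\widetilde O(\sqrt{dT})$. For $H=1$, our upper bound is a short combination of the ideas in [7, 10]. The main difficulty lies in the multi-stage case.

#### Learning-based control algorithms

Global guarantees for nonlinear systems typically require a bounded eluder dimension or information gain together with optimistic planning [13, 16], a distribution that covers a good policy [18], or persistence of excitation [15]. Linear dynamics with convex costs are treated in [23]. Dong et al. [4] and Pfrommer et al. [17] are closest in spirit: they use learned models to reach locally optimal policies, for deterministic dynamics. We know of no earlier $\sqrt T$ bound for stochastic nonlinear dynamics and arbitrary smooth model classes in which gradient domination replaces these exploration conditions.

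A plan computed from an averaged model has no useful Lipschitz bound. A small perturbation of an early action can then change later actions drastically, which spoils finite-difference arguments. We feed the plan with the model's residuals, a device known from linear control [11, 21]. Under the law of the *model*, these residuals are independent of the perturbation. We estimate derivatives under that law, and transfer the estimates to the true law by Hellinger distance. The plan is never differentiated.

#### Separation results

Sun et al. [22] separate model-based from model-free learning in factored Markov decision processes. Failures of optimism and of Thompson sampling in other nonlinear bandits appear in [3, 4]. Theorem 2.6 exhibits both kinds of failure in one smooth, gradient-dominated problem.

### Notation

We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for operator norms and the norm of $L^2(\mu;\mathbb R^n)$. The squared Hellinger distance is $d_{\rm H}^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. The letter $C$ denotes a quantity bounded by a universal polynomial in the constant $K\ge1$ below. It has no other dependence on $k$, $H$, $d_z$, $N$ or $T$.

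## 2. Main results

### 2.1 Estimation of the model

Call $m=(b,\bar r)$ *regular* if, for every $x$, its derivative $Dm$ in $(z,a)\in\mathbb R^{d_zH}\times\mathcal A^+$ is $K$-Lipschitz and

$$\|Dm\|\le K,\qquad \|(I-D_zb)^{-1}\|\le K .$$

The last condition bounds the propagation of perturbations through the dynamics. If $b_h$ depends on the states only through $z_{h-1}$ and is $1$-Lipschitz in it, that norm is at most $H$, for such models and for their averages.

**(H.1)** The agent knows $K$ and models $m_1,\dots,m_N$, with $N\ge2$. The true model and all convex combinations of the $m_\theta$ are regular, and $\sup|m_\theta-m^\star|\le K$ for every $\theta$.

We allow misspecification, measured by $\zeta=\min_\theta\sup|m_\theta-m^\star|$.

**(H.2)** The law $\mu$ is known. The $w_h$ are independent and, for all $v\in\mathbb R^{d_z}$,

$$\mathbb E e^{\langle v,w_h\rangle}\le e^{K|v|^2/2},\qquad d_{\rm H}^2\big(\operatorname{Law}(w_h+v),\operatorname{Law}(w_h)\big)\le K|v|^2 .$$

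Given $(x,z,a)$, the reward noise $r-\bar r^\star$ satisfies the same sub-Gaussian bound.

Standard Gaussian noise satisfies (H.2) in every dimension. So does bounded noise whose coordinates are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$. The response $y$ may be discrete.

Let $o_t=(z^t,r_t)$ collect the states and the realized reward of trial $t$. We use exponential weights [25] with rate $\lambda=1/(8K^2)$:

$$\Pi_t(\theta)\propto\exp\Big(-\lambda\sum_{s<t}|o_s-m_\theta(x_s,z^s,a^s)|^2\Big),\qquad \hat m_t=\sum_\theta\Pi_t(\theta)\,m_\theta.\tag{2.1}$$

The next bound is of a standard type. It is proved in Section 3.1.

**Theorem 2.1.** Under (H.1) and (H.2), however the actions are chosen,

$$\mathbb E\sum_{t=1}^T|(\hat m_t-m^\star)(x_t,z^t,a^t)|^2\le32K^2\ln N+4T\zeta^2 .$$

### 2.2 The policy gradient algorithm and its regret

Let $L=8K^7$. For a regular model, $\nabla_aF_m$ is bounded by $L$ and is $L$-Lipschitz in $a$ (Lemma 3.1). The policy gradient is

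$$(\nabla J_m(u))_h(w_{<h})=\mathbb E\big[\nabla_{a_h}F_m(w,u(w))\,\big|\,w_{<h}\big],$$

defined at every $w_{<h}$ by integrating out the later noise. It satisfies

$$|J_m(v)-J_m(u)-\langle\nabla J_m(u),v-u\rangle|\le\tfrac L2\|v-u\|^2,\qquad u,v\in\mathcal U.\tag{2.2}$$

We measure stationarity by

$$\Gamma_m(u)=\sup_{v\in\mathcal U}\Big\{\langle\nabla J_m(u),v-u\rangle-\tfrac12\|v-u\|^2\Big\}.$$

This equals $\frac12\|\nabla J_m(u)\|^2$ when the constraint is inactive.

**(H.3)** There is $\kappa\ge1$ such that $J^\star-J_{m^\star}(u)\le\kappa\,\Gamma_{m^\star}(u)$ for all $x$ and all $u\in\mathcal U$.

This is the proximal Polyak–Łojasiewicz condition [14], a constrained form of the condition in [24]. It concerns only the true model, and the agent need not know $\kappa$.

**Algorithm 1.** The input is a radius $\epsilon\in(0,1]$. In each trial $t$:

1. Observe $x_t$ and form $\hat m=(\hat b,\hat r)=\hat m_t$ by (2.1).
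2. Starting from a constant plan, repeat $u\leftarrow\operatorname{Proj}_{\mathcal A^H}\big(u+L^{-1}\nabla J_{\hat m}(u)\big)$ until $\Gamma_{\hat m}(u)\le\epsilon^2$. Call the result $\hat u$.
3. Draw $S=(S_1,\dots,S_H)$ uniformly from the unit sphere of $\mathbb R^n$.
4. For $h=1,\dots,H$, execute $a_h=\hat u_h(\hat w_{<h})+\epsilon S_h$, observe $z_h$, and set $\hat w_h=z_h-\hat b_h(z_{<h},a_{\le h})$.
5. Observe the response and update the weights.

By (2.2) and convexity of $\mathcal U$, each update in step 2 raises $J_{\hat m}$ by at least $\Gamma_{\hat m}(u)/L$. That step therefore stops after at most $L^2\sqrt H\operatorname{diam}(\mathcal A)/\epsilon^2$ updates.

For fixed $S$, the unperturbed actions $a-\epsilon S$ are a nonanticipative function of the true noise $w$. They define a plan $u^S\in\mathcal U$, which in general differs from $\hat u$.

**Theorem 2.2.** Suppose (H.2) holds. Fix $x$, and let $m^\star$ and $\hat m$ be any regular models with $\sup|\hat m-m^\star|\le K$. Let $\hat u$ be any plan with $\Gamma_{\hat m}(\hat u)\le\epsilon^2$. Run steps 3 and 4 on the true system, and put

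$$\mathcal E=\mathbb E|(\hat m-m^\star)(z,a)|^2,\qquad\eta=\epsilon^2+n\mathcal E/\epsilon^2.$$

Then

$$\mathbb E\,\Gamma_{m^\star}(u^S)\le C\eta,\qquad\mathbb E\,\bar r^\star(z,a)\ge\mathbb E\,J_{m^\star}(u^S)-C\eta .$$

The proof is in Section 3.2. The theorem applies to any estimator that returns such a model. With the estimator (2.1) it gives our main result, proved in Section 3.3.

**Theorem 2.3.** Suppose (H.1) and (H.2) hold. Let $B\ge\ln N+T\zeta^2$, and run Algorithm 1 with $\epsilon=\min\{1,(nB/T)^{1/4}\}$. Let $u^t$ be the plan $u^S$ of trial $t$. Then

$$\mathbb E\sum_{t=1}^T\Gamma_{m^\star}(u^t)\le C\sqrt{nTB}.$$

If (H.3) also holds, then

$$\mathbb E[\operatorname{Reg}(T)]\le C\kappa\sqrt{nTB}.$$

In particular, the regret is at most $C\kappa\sqrt{nT\ln N}$ for a well-specified class.

*Remark 2.1.* Consider a well-specified family, regular as in (H.1), that is indexed by the unit ball of $\mathbb R^d$ and is $K$-Lipschitz in the parameter. A net of mesh $1/(K\sqrt T)$ has $N\le(3K\sqrt T)^d$ and $T\zeta^2\le1$. The regret is then at most $C\kappa\sqrt{ndT\ln T}$ for $T\ge2$.

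*Remark 2.2.* For $H=1$, step 2 is ordinary gradient ascent in $\mathbb R^k$. For $H>1$, we count exact gradient updates in function space, as [24] does. These updates use no real data, but we make no claim about the cost of computing their conditional expectations. We have not optimized the dependence on $K$ and $\kappa$.

The following criterion for (H.3) is a hidden-concavity argument, as in [5]. It is proved in Section 4.3.

**Proposition 2.4.** Let $m^\star$ be regular. Suppose that, for each $x$, a map $\Lambda$ takes $\mathcal U$ onto a convex subset of a normed space, with $\|u-v\|\le\ell\|\Lambda u-\Lambda v\|$, and that $J_{m^\star}\circ\Lambda^{-1}$ is $\beta$-strongly concave. Then (H.3) holds with $\kappa=1+(L+1)\ell^2/\beta$.

Taking $\Lambda$ to be the identity covers all regular, strongly concave control problems. The next example need not be concave in prices.

**Example 2.1.** Consider a selling season with backlogging, in the spirit of [6]. The state consists of market conditions $s_h$ and inventories $i_h\in\mathbb R^k$:

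$$s_h=f(x,s_{h-1})+w_h',\qquad i_h=i_{h-1}-q(x,s_{h-1},a_h)+w_h'' .$$

The reward is $\sum_h\langle a_h,i_{h-1}-i_h\rangle-c(i_1,\dots,i_H)$, with $c$ smooth and convex. Let the noise and the initial state be bounded. Let the true and candidate functions $f,q$ be uniformly bounded, with bounded Lipschitz derivatives, and let each $f$ be $1$-Lipschitz in $s$. Then (H.1) holds once the reward is cut off smoothly outside the bounded set of reachable states.

Suppose that the true demand $q(x,s,\cdot)$ maps $\mathcal A$ onto a convex set with an $\ell$-Lipschitz inverse, and that revenue is $\beta$-strongly concave as a function of demand. Take $\Lambda u=(q(x,s_{h-1},u_h))_{h\le H}$. The process $s$ does not depend on $u$, and inventories are affine in $\Lambda u$. Hence Proposition 2.4 applies. The other candidate demands need not be monotone, invertible or concave.

### 2.3 Lower bounds

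In both results below, (H.1)–(H.3) hold with absolute constants $K$ and $\kappa$, and $\zeta=0$, whichever member of the class is true. The proofs are in Sections 3.4 and 3.5.

**Theorem 2.5.** Let $k,H,D\in\mathbb N$ and let $p$ divide $k$. Put $s=n/p$ and $N=(2p+1)^{sD}$, and let $T\ge nsD$ be a multiple of $D$. There is a class of $N$ models on which every algorithm has worst-case expected regret at least

$$\frac1{32}\sqrt{\frac{nT\ln N}{\ln(2p+1)}} .$$

The case $p=1$ matches Theorem 2.3 up to a constant. The case $H=D=1$, $p=k$ shows that the factor $\sqrt n$ is already needed for $2n+1$ models. So the independence of the action dimension in [24] cannot be kept for arbitrary classes.

**Theorem 2.6.** Let $H=1$, let $k$ be even, let $N=\lfloor e^{k/2048}\rfloor$, and let $1\le T\le N/36$. There are actions $v_1,\dots,v_N$ and a family of classes $\mathcal M^\sigma=\{m_1^\sigma,\dots,m_N^\sigma\}$ such that $v_\theta$ is the unique optimal action of $m^\sigma_\theta$ for every feature and every $\sigma$, and the following hold.

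1. Any algorithm that is not given $\sigma$ has expected regret at least $T/24$ for some $(\sigma,\theta)$. This remains true if it knows $v_1,\dots,v_N$ and observes the exact value and gradient of the expected reward at each action it takes.
2. Fix $\sigma$. Any algorithm whose actions stay within distance $1/4$ of $\{v_1,\dots,v_N\}$ has expected regret at least $T/24$ for some $\theta$, even if it knows $\mathcal M^\sigma$.
3. Algorithm 1 with the class $\mathcal M^\sigma$ has expected regret $O(k\sqrt T)$.

Part 1 covers model-free methods, in the sense of methods that know the candidate optimal policies but not the candidate models. Part 2 covers certainty equivalence with an estimate inside the class, optimism and Thompson sampling, with or without small perturbations. Algorithm 1 escapes both bounds because it averages the models before optimizing.

## 3. Proofs of main results

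### 3.1 Proof of Theorem 2.1

In trial $t$, put $\xi=o_t-m^\star(x_t,z^t,a^t)$ and $\Delta_\theta=(m_\theta-m^\star)(x_t,z^t,a^t)$. Define

$$X_{t,\theta}=\lambda\big(2\langle\Delta_\theta,\xi\rangle-|\Delta_\theta|^2\big),\qquad M_\theta=\exp\big(4\lambda\langle\Delta_\theta,\xi\rangle-8K\lambda^2|\Delta_\theta|^2\big).$$

Each of the $H+1$ blocks of $\Delta_\theta$ is determined before the corresponding block of $\xi$ is drawn. By (H.2), $M_\theta$ has conditional mean at most one given the earlier trials.

Since $8K\lambda\le1$, we have $e^{2X_{t,\theta}}\le M_\theta e^{-\lambda|\Delta_\theta|^2}$. Also $\lambda|\Delta_\theta|^2\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. The Cauchy–Schwarz inequality gives

$$\ln\sum_\theta\Pi_t(\theta)e^{X_{t,\theta}}\le\frac12\ln\sum_\theta\Pi_t(\theta)M_\theta-\frac\lambda4\sum_\theta\Pi_t(\theta)|\Delta_\theta|^2 .$$

The first term on the right has nonpositive mean, by Jensen's inequality. Since $\Pi_{t+1}(\theta)\propto\Pi_t(\theta)e^{X_{t,\theta}}$, the left sides sum to $\ln\big(N^{-1}\sum_\theta\exp\sum_tX_{t,\theta}\big)$. Keeping only a model that attains $\zeta$, this has mean at least $-\ln N-\lambda T\zeta^2$. Therefore

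$$\mathbb E\sum_t\sum_\theta\Pi_t(\theta)|\Delta_\theta|^2\le\frac4\lambda\ln N+4T\zeta^2 .$$

Convexity of $|\cdot|^2$ completes the proof. ∎

### 3.2 Proof of Theorem 2.2

We use two lemmas, proved in Section 4.

**Lemma 3.1.** Let $m$ be regular, and let $g(z,a)$ be a vector-valued map whose derivative is bounded by $K$ and $K$-Lipschitz. For every $w$, the derivative of $a\mapsto g(Z_m(w,a),a)$ is bounded by $L$ and is $L$-Lipschitz.

**Lemma 3.2.** Let $P$ and $Q$ be probability measures.

1. If $0\le f\le M$, then $\mathbb E_Qf\le2\mathbb E_Pf+2Md_{\rm H}^2(P,Q)$.
2. If $f$ is vector-valued and $|f|\le M$, then $|\mathbb E_Pf-\mathbb E_Qf|\le2Md_{\rm H}(P,Q)$.
3. If $P$ and $Q$ are generated by successive transition kernels $P_h$ and $Q_h$, then $d_{\rm H}^2(P,Q)\le9\,\mathbb E_P\sum_hd_{\rm H}^2(P_h,Q_h)$.

Part 3 is a known subadditivity property [8, 12].

*Proof of Theorem 2.2.* We work on the space of pairs $(S,z)$. Step 4 of the algorithm defines $a$ as a function on this space. Set

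$$w=z-b^\star(z,a),\qquad\hat w=z-\hat b(z,a),\qquad u=a-\epsilon S .$$

At every point of the space,

$$z=Z_{m^\star}(w,a)=Z_{\hat m}(\hat w,a),\qquad u=u^S(w)=\hat u(\hat w).$$

Because the recursions are triangular,

$$\mathcal F_h:=\sigma(S,z_{<h})=\sigma(S,w_{<h})=\sigma(S,\hat w_{<h}).$$

Let $P$ be the true law of $(S,z)$. Let $Q$ be its law when the same actions are applied to the dynamics $\hat b$. Under $P$, the vector $w$ has law $\mu$ and is independent of $S$. Under $Q$, the same holds for $\hat w$. The conditional laws given $\mathcal F_h$ are defined everywhere by running the respective dynamics forward.

**Step 1. The two laws are close.** Given $\mathcal F_h$, the laws of $z_h$ under $P$ and $Q$ differ by the translation $b_h^\star-\hat b_h$. Apply (H.2) and Lemma 3.2(3), first from the start of the trial and then from stage $h$. This gives

$$d_{\rm H}^2(P,Q)\le9K\mathcal E,\qquad\mathbb E_P\,d_{\rm H}^2\big(P(\cdot|\mathcal F_h),Q(\cdot|\mathcal F_h)\big)\le9K\mathcal E .\tag{3.1}$$

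Let $e=m^\star-\hat m$. Since $|e|\le K$, Lemma 3.2(1) yields

$$\mathbb E_Q|e(z,a)|^2\le C\mathcal E.\tag{3.2}$$

**Step 2. The error has a small derivative along the model's trajectories.** For $\alpha\in\mathcal A^+$, define

$$E(\hat w,\alpha)=e(Z_{\hat m}(\hat w,\alpha),\alpha).$$

By Lemma 3.1, $D_\alpha E$ is $2L$-Lipschitz in $\alpha$. Fix $\hat w$, and hence $u=\hat u(\hat w)$. By the divergence theorem, the average of $D_\alpha E(\hat w,\cdot)$ over the ball of radius $\epsilon$ around $u$ equals

$$\frac n\epsilon\,\mathbb E_S\big[E(\hat w,u+\epsilon S)\,S^\top\big],$$

where $\mathbb E_S$ averages over the unit sphere. Since $\mathbb E_S[SS^\top]=I/n$, the Cauchy–Schwarz inequality bounds the squared operator norm of this matrix by $n\epsilon^{-2}\mathbb E_S|E(\hat w,u+\epsilon S)|^2$. At every point of the ball, $D_\alpha E$ is within $4L\epsilon$ of its average.

Under $Q$, the vector $S$ is independent of $\hat w$, and $E(\hat w,a)=e(z,a)$. Integrating over $\hat w$ and using (3.2),

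$$\mathbb E_Q\|D_\alpha E(\hat w,a)\|^2\le\frac{2n}{\epsilon^2}\,\mathbb E_Q|e(z,a)|^2+32L^2\epsilon^2\le C\eta .\tag{3.3}$$

**Step 3. The pathwise gradients are close.** Subscripts $z$ and $a$ now denote Jacobians, all evaluated on the common trajectory $(z,a)$. The derivatives of the two solution maps in the action are

$$X=(I-b^\star_z)^{-1}b^\star_a,\qquad\hat X=(I-\hat b_z)^{-1}\hat b_a .$$

Write $E=(E^b,E^r)$ for the dynamics and reward components. Using $\hat X=\hat b_a+\hat b_z\hat X$,

$$(I-b^\star_z)(X-\hat X)=(b^\star_a-\hat b_a)+(b^\star_z-\hat b_z)\hat X=D_\alpha E^b(\hat w,a).$$

It follows that

$$\begin{aligned}D_aF_{m^\star}(w,a)-D_aF_{\hat m}(\hat w,a)&=\bar r^\star_a+\bar r^\star_zX-\hat r_a-\hat r_z\hat X\\&=D_\alpha E^r(\hat w,a)+\bar r^\star_z(I-b^\star_z)^{-1}D_\alpha E^b(\hat w,a).\end{aligned}\tag{3.4}$$

Thus only the $n$ directions controlled in Step 2 enter the gradient error, whatever the dimension of the state.

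Put $G=\nabla_aF_{m^\star}(w,u)$ and $\hat G=\nabla_aF_{\hat m}(\hat w,u)$. Replacing $a$ by $u$ changes each gradient by at most $L\epsilon$. Hence (3.3) and (3.4) give $\mathbb E_Q|G-\hat G|^2\le C\eta$. Both gradients are bounded by $L$. Lemma 3.2(1), with $P$ and $Q$ exchanged, and (3.1) now give

$$\mathbb E_P|G-\hat G|^2\le C\eta .\tag{3.5}$$

Here and below we use $\mathcal E\le H\mathcal E\le\eta$.

**Step 4. The policy gradients are close.** Define

$$g_h=\mathbb E_P[G_h|\mathcal F_h]=(\nabla J_{m^\star}(u^S))_h(w_{<h}),\qquad\hat g_h=\mathbb E_Q[\hat G_h|\mathcal F_h]=(\nabla J_{\hat m}(\hat u))_h(\hat w_{<h}).$$

By Lemma 3.2(2),

$$|g_h-\hat g_h|\le\big|\mathbb E_P[G_h-\hat G_h|\mathcal F_h]\big|+2L\,d_{\rm H}\big(P(\cdot|\mathcal F_h),Q(\cdot|\mathcal F_h)\big).$$

Square, sum over $h$, and apply (3.1) and (3.5):

$$\mathbb E_P\sum_h|g_h-\hat g_h|^2\le C\eta+CH\mathcal E\le C\eta .\tag{3.6}$$

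**Step 5. Stationarity transfers to the true system.** For $\alpha\in\mathcal A$ and $g\in\mathbb R^k$, let

$$\gamma(\alpha,g)=\max_{\alpha'\in\mathcal A}\Big\{\langle g,\alpha'-\alpha\rangle-\tfrac12|\alpha'-\alpha|^2\Big\}\in\big[0,\tfrac12|g|^2\big].$$

The supremum that defines $\Gamma_m$ is attained by pointwise projection. Hence

$$\mathbb E\,\Gamma_{m^\star}(u^S)=\mathbb E_P\sum_h\gamma(u_h,g_h),\qquad\Gamma_{\hat m}(\hat u)=\mathbb E_Q\sum_h\gamma(u_h,\hat g_h).$$

For any displacement $\delta$, Young's inequality gives

$$\langle g,\delta\rangle-\tfrac12|\delta|^2\le2\Big(\langle g',\tfrac\delta2\rangle-\tfrac12|\tfrac\delta2|^2\Big)+|g-g'|^2 .$$

Since $\mathcal A$ is convex, this implies

$$\gamma(\alpha,g)\le2\gamma(\alpha,g')+|g-g'|^2.\tag{3.7}$$

Moreover, $\sum_h\gamma(u_h,\hat g_h)$ lies in $[0,HL^2/2]$ and has $Q$-mean at most $\epsilon^2$. By Lemma 3.2(1) and (3.1), its $P$-mean is at most $2\epsilon^2+CH\mathcal E$. Together with (3.6) and (3.7), this proves $\mathbb E\,\Gamma_{m^\star}(u^S)\le C\eta$.

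**Step 6. The cost of the perturbation.** By smoothness,

$$\bar r^\star(z,a)=F_{m^\star}(w,a)\ge F_{m^\star}(w,u)+\epsilon\langle G,S\rangle-\tfrac L2\epsilon^2 .$$

The vector $\hat G$ is a function of $\hat w$, so $\mathbb E_Q\langle\hat G,S\rangle=0$. By Lemma 3.2(2), (3.1) and (3.5),

$$|\mathbb E_P\langle G,S\rangle|\le\mathbb E_P|G-\hat G|+2L\,d_{\rm H}(P,Q)\le C\sqrt\eta .$$

Finally, $\epsilon\le\sqrt\eta$ and $\mathbb E_PF_{m^\star}(w,u)=\mathbb EJ_{m^\star}(u^S)$. This proves the second inequality. ∎

### 3.3 Proof of Theorem 2.3

Suppose first that $T\ge nB$. Apply Theorem 2.2 in trial $t$, conditionally on $x_t$ and the earlier trials, and let $\eta_t$ be the resulting value of $\eta$. By Theorem 2.1,

$$\mathbb E\sum_{t=1}^T\eta_t\le T\epsilon^2+CnB/\epsilon^2\le C\sqrt{nTB}.$$

This proves the first claim. Under (H.3), the conditional regret of trial $t$ is at most

$$\mathbb E\big[J^\star-J_{m^\star}(u^t)\big]+C\eta_t\le\kappa\,\mathbb E\,\Gamma_{m^\star}(u^t)+C\eta_t\le C\kappa\eta_t .$$

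Summing over $t$ proves the second claim.

If $T<nB$, we use $\Gamma_{m^\star}\le L^2/2$. Under (H.3), the expected regret of each trial is then at most $\kappa L^2/2+L$. Both claims follow from $T\le\sqrt{nTB}$. ∎

### 3.4 Proof of Theorem 2.5

We combine quadratic instances as in [20] with the comparison argument of [2]. Take $d_z=0$, and let $\mathcal A$ be the centered ball of radius $H^{-1/2}$. The features cycle through $D$ values, so each occurs $T'=T/D$ times. Put $\tau=(p/T')^{1/4}$.

Split $\mathbb R^n$ into $s$ blocks of size $p$, each contained in one stage. A parameter $\theta$ assigns to each feature $x$ and block $j$ a vector

$$\theta(x)_j\in\{0\}\cup V,\qquad V=\{\pm\tau e_1,\dots,\pm\tau e_p\}.$$

There are $N$ parameters. The reward is Gaussian with variance one and mean $\langle\theta(x),a\rangle-\frac12|a|^2$. The assumption on $T$ gives $s\tau^2\le1$, so $\theta(x)\in\mathcal A^H$. Since $|a|\le2$ on $\mathcal A^+$, the assumptions hold with an absolute $K$ and with $\kappa=1$. The regret of a trial is $\frac12|a-\theta(x)|^2$.

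Draw the entries $\theta(x)_j$ independently, equal to $0$ with probability $1/2$ and otherwise uniform on $V$. Fix $(x,j)$ and all the other entries. Let $P_v$ be the law of the history when $\theta(x)_j=v$. Writing $a^t_{[j]}$ for block $j$ of the action, put

$$\rho_v=\tfrac12\,\mathbb E_v\sum_{t:\,x_t=x}|a^t_{[j]}-v|^2 .$$

The chain rule for relative entropy gives

$$\frac1{2p}\sum_{v\in V}\operatorname{KL}(P_0\|P_v)=\frac{\tau^2\rho_0}{p}.$$

Suppose that $\rho_0<\sqrt{pT'}/8$. The right side is then below $1/8$. By Pinsker's inequality, the total variation distance between $P_0$ and $P_v$ is at most $1/4$ on average over $V$.

For each $t$, the events $\{|a^t_{[j]}-v|<\tau/\sqrt2\}$, $v\in V$, are disjoint. Their $P_v$-probabilities therefore average at most $\frac1{2p}+\frac14\le\frac34$. Hence the average of $\rho_v$ over $V$ is at least $T'\tau^2/16=\sqrt{pT'}/16$.

Whatever the value of $\rho_0$, the pair $(x,j)$ thus contributes at least $\sqrt{pT'}/32$ to the Bayes regret. Summing over the $sD$ pairs gives $\sqrt{nsDT}/32$, and $sD=\ln N/\ln(2p+1)$. ∎

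### 3.5 Proof of Theorem 2.6

**The models.** Take $d_z=0$ and $x_t=t$. Let $\mathcal A$ be the centered ball of radius $2$ in $\mathbb R^{k/2}\times\mathbb R^{k/2}$, and put $W=\{\pm\sqrt{2/k}\}^{k/2}$.

By Hoeffding's inequality, two independent uniform points of $W$ have inner product exceeding $1/16$ in absolute value with probability at most $2e^{-k/1024}$. A union bound gives unit vectors $v_1,\dots,v_N\in\{0\}\times W$ with $|\langle v_i,v_j\rangle|\le1/16$ for $i\ne j$. The classes are indexed by sequences $\sigma=(\sigma_t)_{t\le T}$ in $W\times\{0\}$.

Fix a smooth function $\chi$, supported in $[1/2,2]$, with $\chi(1)=1$. Given $(t,\theta)$, let $R_\varphi$ be the rotation by the angle $\varphi$ in the plane spanned by $\sigma_t$ and $v_\theta$, oriented so that $R_{\pi/2}v_\theta=\sigma_t$. Define

$$\varphi(a)=\tfrac\pi2\,\chi\big(\langle a,\sigma_t\rangle^2+\langle a,v_\theta\rangle^2\big)\,\chi(|a|^2),\qquad\Psi(a)=R_{\varphi(a)}a,$$

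and let the reward be the noiseless function

$$\bar r^\sigma_\theta(t,a)=-\tfrac12|\Psi(a)-\sigma_t|^2 .$$

The angle $\varphi$ is invariant under these rotations. Hence $\Psi$ is a diffeomorphism, with inverse $a\mapsto R_{-\varphi(a)}a$. The first two derivatives of both maps are bounded in operator norm by absolute constants. Since $\Psi(v_\theta)=\sigma_t$, the unique maximizer is $v_\theta$, with value $0$. This gives (H.1) and (H.2) with an absolute $K$.

To check (H.3), let $g$ be the gradient of the reward at $a\in\mathcal A$.

- If $|a|>3/2$, then $g=\sigma_t-a$, and $\gamma(a,g)=\frac12|a-\sigma_t|^2$ equals the suboptimality of $a$.
- If $|a|\le3/2$, then $|g|\le c$ for an absolute constant $c\ge1$, so $a+g/(2c)\in\mathcal A$. Thus $\gamma(a,g)\ge|g|^2/(4c)$. Also $|\Psi(a)-\sigma_t|\le\|D\Psi(a)^{-1}\|\,|g|$.

So (H.3) holds with an absolute $\kappa$, and part 3 follows from Theorem 2.3.

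**The lower bounds.** Say that $a$ *hits* in trial $t$ if

$$|a|^2\le2\quad\text{and}\quad\max\{|\langle a,\sigma_t\rangle|,|\langle a,v_\theta\rangle|\}\ge\tfrac12 .$$

Near any action that does not hit, the reward coincides with the decoy $-\frac12|a-\sigma_t|^2$, which does not depend on $\theta$. Such an action has regret at least $(\sqrt2-1)^2/2>1/12$.

If $|a|^2\le2$, at most $16$ indices $i$ satisfy $|\langle a,v_i\rangle|\ge1/2$. Indeed, if there are $j$ of them, a suitable choice of signs gives

$$\frac j2\le\Big\langle a,\sum_i\pm v_i\Big\rangle\le\sqrt{2\,(j+j^2/16)},$$

and so $j\le16$.

For part 1, draw $\theta$ and the $\sigma_t$ independently and uniformly, and run the algorithm against the decoys. Its action $a^t$ is then independent of $(\theta,\sigma_t)$. By Hoeffding's inequality and the count above, it hits with probability at most $2e^{-k/32}+16/N\le18/N$. Since $T\le N/36$, with probability at least $1/2$ no action hits.

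On this event, the run against the true rewards, with the same internal randomness, has the same actions, values and gradients. Its regret is at least $T/12$. Regret is nonnegative in these instances, so its mean is at least $T/24$.

For part 2, fix $\sigma$ and draw $\theta$ uniformly. Every permitted action has $|\langle a,\sigma_t\rangle|\le1/4$, because $\sigma_t$ is orthogonal to all the $v_i$. Against the decoys, the actions are independent of $\theta$, so each hits with probability at most $16/N$. The same coupling completes the proof. ∎

## 4. Proofs of technical results

### 4.1 Proof of Lemma 3.1

The derivative of $Z_m$ in $a$ is $X=(I-b_z)^{-1}b_a$, so $\|X\|\le K^2$. Thus $a\mapsto(Z_m(w,a),a)$ is $2K^2$-Lipschitz. Along this map, $b_z$, $b_a$ and $Dg$ are $2K^3$-Lipschitz.

The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ shows that $X$ is Lipschitz with constant $2K^6+2K^4\le4K^6$. The derivative $g_zX+g_a$ is therefore bounded by $2K^3$, and it is Lipschitz with constant $4K^5+4K^7\le L$. ∎

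### 4.2 Proof of Lemma 3.2

Let $p$ and $q$ be densities with respect to a common measure. Part 1 follows from $q\le2p+2(\sqrt p-\sqrt q)^2$. Part 2 follows from $\int|p-q|\le2d_{\rm H}(P,Q)$.

For part 3, let $p_h$ and $q_h$ be the conditional densities, evaluated along the path. Under $P$, put

$$\rho_h=\sqrt{q_h/p_h},\qquad Y_h=\rho_1\cdots\rho_h,\qquad Y_0=1,\qquad\delta_h=d_{\rm H}^2(P_h,Q_h).$$

Given the past, $\rho_h-1$ has mean $-\delta_h/2$ and second moment at most $\delta_h$.

Let $\psi(y)=4/(1+y)-2$ for $y\ge0$. Then $\psi(1)=0$ and $\psi(y)\ge1-y$. A direct computation gives

$$\psi(y\rho)-\psi(y)=-\frac{4y}{(1+y)^2}(\rho-1)+\frac{4y^2(\rho-1)^2}{(1+y)^2(1+y\rho)} .$$

Hence the conditional mean of $\psi(Y_h)-\psi(Y_{h-1})$ is at most $\frac12\delta_h+4\delta_h$. Summing over $h$,

$$d_{\rm H}^2(P,Q)=2\,\mathbb E_P[1-Y_H]\le2\,\mathbb E_P\,\psi(Y_H)\le9\,\mathbb E_P\sum_h\delta_h .\qquad∎$$

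### 4.3 Proof of Proposition 2.4

Write $J=J_{m^\star}$. Fix $u,v\in\mathcal U$ and put $\delta=\|\Lambda v-\Lambda u\|$. For $s\in(0,1)$, define $u_s\in\mathcal U$ by $\Lambda u_s=(1-s)\Lambda u+s\Lambda v$, so that $\|u_s-u\|\le s\ell\delta$. Strong concavity, (2.2) and the definition of $\Gamma$ give

$$s\big(J(v)-J(u)\big)+\tfrac\beta2s(1-s)\delta^2\le J(u_s)-J(u)\le\Gamma_{m^\star}(u)+\tfrac{L+1}2s^2\ell^2\delta^2 .$$

For $s=1/\kappa$, the terms in $\delta^2$ cancel. Taking the supremum over $v$ proves (H.3). ∎
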